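# The limits of weighted splitting in random forests

Claude

*Autonomous unpublished manuscript*

**Abstract** Regression trees choose splits by weighting the variances of the two daughter nodes. Ishwaran (2015) showed that the CART weights adapt both to signal and, through their end-cut preference (ECP), to noise, and suggested that this combination is unique. We determine how far it can be improved when the regression function is a polynomial, the features are independent and uniform, and the errors are Gaussian. Consider continuous weights that sum to one. Under the population criterion, they recognize every strong variable of every polynomial of degree at most $q$ in each variable if and only if they alternate around the CART weights at least $q$ times. Weights that alternate infinitely often can still have the ECP property. We then construct a weighted rule with the ECP property whose depth-limited bootstrap forests learn every bounded polynomial in a fixed number of the $p$ variables, with no condition on main effects. The required sample size grows with the degree as $q^{(4+o(1))q}$. The exponent 4 is optimal among all rules that score one variable at a time, in the following sense. Suppose $p\ge n^2$, $\log p=n^{o(1)}$ and $q\sim c\log n/\log\log n$. If $c<1/4$, our forests are uniformly consistent for every fixed number of strong variables. If $c>1/4$ and this number is a sufficiently large constant, no such rule is uniformly consistent at any depth.

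**Keywords** CART · End-cut preference · Pure interaction · Sample complexity · Sparse polynomial · Splitting rule

## 1 Introduction

A random forest (Breiman 2001) averages trees, each grown on a bootstrap sample by repeatedly taking the best split among $mtry$ randomly drawn variables. In regression, splits are usually compared by the CART criterion (Breiman et al. 1984). A daughter that receives a proportion $u$ of the cases contributes its variance with weight $u$.

Ishwaran (2015) asked what this choice of weight accomplishes. He compared it with the unweighted rule, which uses weight $1$, and the heavy weighted rule, which uses weight $u^2$. On a noisy variable the CART rule cuts near an edge, which saves the sample for later splits. On a strong variable it follows the regression function, as he showed in detail for polynomials. Neither competitor did both well, and he suggested that this double adaptivity is unique to the CART weights.

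Later work has located the limits of CART on the side of signal. Consistency is known for additive models (Scornet et al. 2015; Klusowski and Tian 2024) and under a sufficient impurity decrease condition (Chi et al. 2022; Mazumder and Wang 2023). These conditions exclude pure interactions, including very simple polynomials. For binary features, Tan et al. (2024) proved that pure interactions defeat a broad class of greedy rules in high dimensions. Blum et al. (2024) studied remedies for continuous features, including searches over pairs of splits. Rules that compare entire daughter distributions have also been proposed (Ćevid et al. 2022).

We keep the search over single splits and change only the weights and the permitted daughter proportions. Our terminology follows Ishwaran (2015).

**Definition 1** A variable is *strong* if the regression function depends on it, and *noisy* otherwise. Let $\hat u_N$ be the proportion sent left by the best split on a noisy variable, in a fixed node containing $N$ independent cases. A rule has the *ECP property* if $\mathbb P\{\delta\le\hat u_N\le1-\delta\}\to0$ for every $\delta>0$.

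In Sect. 2 we characterize, among continuous weights that sum to one, those that recognize all polynomials of a given degree (Theorem 1). We also show that the uniqueness suggested by Ishwaran holds for such weights when they vanish at the edge like $u^\gamma$ with $\gamma>1/2$, and fails at $\gamma=1/2$ (Theorem 2). In Sect. 3 we prove a finite sample risk bound for forests grown with alternating weights (Theorem 3). We then prove a lower bound for every rule that scores variables separately (Theorem 4). Together they give a sharp threshold on the degree (Corollary 1). Proofs are in the Appendix.

Two ingredients come from earlier work. Squared responses were used to find the variables of a polynomial by Sanger et al. (1992) and Andoni et al. (2014). The coupling and symmetry step in our lower bound follows Tan et al. (2024). The contributions here are the characterization of the weights, the guarantee for forests, and the matching exponents.

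### 1.1 A simple illustration

Let $f(\mathbf x)=(2x_1-1)(2x_2-1)$ on $[0,1]^p$, and split the root at $x_1=u$. Both daughters have mean zero, so the population CART criterion treats $x_1$ as it treats a noisy variable. The daughter variances, however, differ by $2(1-2u)/9$. The CART weights cancel this difference exactly.

Now rescale the heavy weights to sum to one, so that $w(u)=u^2/(u^2+(1-u)^2)$. The split at $u=1/4$ lowers the criterion by $1/60$, while splits on noisy variables leave it unchanged. The interaction has become visible. This weight fails in turn on a polynomial of degree two in each variable, and each further degree requires one more alternation.

## 2 Weighted splitting rules

Throughout, the data are $n$ independent copies of $(\mathbf X,Y)$, where

$$Y=f(\mathbf X)+\varepsilon,\qquad \mathbf X\sim\text{Uniform}[0,1]^p,\qquad \varepsilon\sim N(0,\sigma^2).$$

The error is independent of $\mathbf X$, and $\sigma>0$. Let $\mathscr F(k,q)$ be the class of polynomials that depend on at most $k$ variables, have degree at most $q\ge1$ in each, and satisfy $|f|\le1$ on the cube. Nodes are boxes of positive volume.

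### 2.1 The population criterion

A *weighted rule* consists of a set $I\subseteq(0,1)$, symmetric about $1/2$, and a function $w:I\to[0,\infty)$. Suppose a split of $t$ sends a proportion $\hat u$ of its cases to the left daughter $t_L$. Among splits with $\hat u\in I$, the rule minimizes

$$\hat D=w(\hat u)\hat\Delta(t_L)+w(1-\hat u)\hat\Delta(t_R),$$

where $\hat\Delta$ is the mean squared deviation from the node average. This class contains Ishwaran's weighted, unweighted, heavy weighted and restricted rules.

The population criterion $D(u)$ uses $\Delta(t)=\operatorname{Var}(Y\mid\mathbf X\in t)$ and the volume proportion $u=|t_L|/|t|$. For a given variable, put

$$d(u)=\mathbb E(Y\mid t_L)-\mathbb E(Y\mid t_R),\qquad g(u)=\Delta(t_L)-\Delta(t_R).$$

Also put

$$W(u)=w(u)+w(1-u),\qquad h(u)=(1-u)w(u)-u\,w(1-u).$$

Then $h(1-u)=-h(u)$, and the law of total variance gives

$$D(u)=W(u)\left[\Delta(t)-u(1-u)d(u)^2\right]+h(u)g(u).\tag{1}$$

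For a noisy variable, $D(u)=W(u)\Delta(t)$.

Call the rule *neutral* if $W\equiv1$. In that case $h(u)=w(u)-u$, and the gain from a split is

$$\Gamma(u)=\Delta(t)-D(u)=u(1-u)d(u)^2-h(u)g(u).\tag{2}$$

The sample gain $\hat\Gamma$ satisfies the same identity with $\hat u,\hat d,\hat g$.

### 2.2 Recognizing polynomials requires alternation

**Definition 2** The *alternation number* $\operatorname{alt}(w)$ is the supremum of the integers $r\ge0$ for which there are points $u_1<\dots<u_r<1/2$ in $I$ with $(-1)^ih(u_i)>0$ for all $i$.

For a neutral rule, this counts how often $w$ lies below, above, below, and so on, relative to the CART weight.

**Theorem 1** *Let $q\ge1$.*

*(a) Suppose $I=(0,1)$, $w$ is continuous and neutral, and $\operatorname{alt}(w)\ge q$. Then for every $k$, every $f\in\mathscr F(k,q)$ and every node, each strong variable has a split with $\Gamma(u)>0$. It is therefore strictly preferred to every noisy variable.*

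*(b) Let $(w,I)$ be any weighted rule with $\operatorname{alt}(w)<q$. Then for some $k$ there is a nonconstant $f\in\mathscr F(k,q)$ with the following property. In every node that restricts only noisy variables, every strong variable satisfies $D(u)\ge W(u)\Delta(t)$ for all $u\in I$.*

In case (b), all the strong variables are hidden at once. Consider a tree grown to depth $K$ by the population criterion, with ties between variables broken at random. The path of a test point meets a strong variable with probability at most $Kk/p$.

The weighted, restricted and unweighted rules have alternation number zero. The heavy weighted rule has alternation number one. No power weight $u^\gamma$ has more, since for it $h(u)=u(1-u)[u^{\gamma-1}-(1-u)^{\gamma-1}]$.

### 2.3 Alternation is compatible with the ECP property

**Theorem 2** *Let $(w,I)$ be neutral.*

*(a) Suppose $I=(0,1)$, $w$ is continuous, and $w(u)=O(u^\gamma)$ as $u\to0$ for some $\gamma>1/2$. Then the rule has the ECP property if and only if $w(u)\equiv u$.*

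*(b) Suppose that for some $c>0$, all sufficiently small $u>0$ belong to $I$ and satisfy $w(u)\ge c\sqrt u$. Then the rule has the ECP property.*

Part (a) is a precise form of Ishwaran's uniqueness suggestion. Part (b) shows where it ends.

*Example 1* Let $w(u)=u+h(u)$, where $h(1-u)=-h(u)$ and

$$h(u)=\begin{cases}\left(\min\{\sqrt u,1/8\}-u\right)_+,&0<u\le1/4,\\[3pt] \frac14\left(\frac12-u\right)^2\sin\dfrac{\pi}{1/2-u},&1/4<u<1/2.\end{cases}$$

This weight is continuous, nondecreasing and neutral, and $\operatorname{alt}(w)=\infty$. It has the ECP property, and its population criterion recognizes every strong variable of every polynomial in every node. □

## 3 Regression forests

We now turn to finite samples. Each tree is grown on a bootstrap sample of size $n$, and cases are counted with multiplicity. Candidate variables are drawn uniformly without replacement, independently at each node. A terminal node predicts the average of its bootstrap responses, so the same data determine the splits and the predictions. The forest $\hat f$ averages any number of such trees. Its risk is

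$$\mathscr R(f)=\mathbb E\big(\hat f(\mathbf X)-f(\mathbf X)\big)^2,$$

where $\mathbf X$ is an independent test point.

### 3.1 Alternating weights yield consistent forests

Let $Q=q+1$ and $a=2^{-44q}$. On $I_q=(0,a]\cup[1/4,3/4]\cup[1-a,1)$, define

$$w_q(u)=\begin{cases}\sqrt u,&u\le a,\\[3pt] u-\dfrac{\sin\big(4\pi Q(u-1/4)\big)}{16Q},&1/4\le u\le3/4,\\[6pt] 1-\sqrt{1-u},&u\ge1-a.\end{cases}\tag{3}$$

This rule is neutral, and it has the ECP property by Theorem 2(b). It is computed from the same running sums as the CART variances. Trees are grown to depth $K$, and a node stops earlier only if it has no permitted split.

**Theorem 3** *For every $k$ and $\sigma$ there is a constant $C$ with the following property. Let $q\ge1$, $p\ge12k$ and $0<\alpha<1$. Grow the forest with rule (3), $mtry=\lceil p/3\rceil$ and depth $K$. If*

$$K\ge C\log(2q/\alpha),\qquad n\ge(Cq)^{4q}\,4^K\alpha^{-3}\log^3(np),\tag{4}$$

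*then $\mathscr R(f)\le C\alpha$ for every $f\in\mathscr F(k,q)$.*

For fixed $k$ and $q$, a suitable depth makes the risk decay as a positive power of $\log^3(np)/n$. The bound needs no main effects, no heredity condition and no lower bound on the coefficients.

### 3.2 No one-variable rule has a smaller exponent

The factor $q^{4q}$ might appear to be the price of using only means and variances. To see that it is not, we allow far more general rules.

**Definition 3** A *one-variable rule* applies the same measurable map to each candidate variable $X_j$. The map may use:

- the column $(X_{1j},\dots,X_{nj})$ and the side of the node in direction $j$;
- all responses, the bootstrap counts, the indices of the cases in the node, and its depth;
- a random seed for the node and a separate seed for the variable, all seeds being i.i.d. and independent of the data.

The map either declines or returns a score and a split-point that leaves bootstrap cases on both sides. The best score wins, with ties broken by independent random priorities. The node is terminal if all candidates decline.

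The map may depend on $n,p,k,q$ and $\sigma$. The definition covers all weighted rules, their $nsplit$ randomizations, pure random splitting, and rules based on ranks or on daughter distributions. Every resulting tree has depth at most $n$.

**Theorem 4** *For every $\delta>0$ there is an integer $k$, and there are constants $q_0$ and $C$ depending on $\delta$ and $\sigma$, with the following property. For each $q\ge q_0$ there is $f\in\mathscr F(k,q)$ with $\operatorname{Var}f(\mathbf X)\ge1/9$ such that*

$$\mathscr R(f)\ge\operatorname{Var}f(\mathbf X)-C\sqrt{\log n}\left[\frac Kp+\left(\frac{n}{q^{(4-\delta)q}}\right)^{1/2}\right]^{1/2}.$$

*This holds for all $n\ge2$ and $p\ge2k$, every $mtry$, and every forest of depth at most $K$ grown by a one-variable rule.*

The example approximates $\frac12\cos(2\pi(x_1+\dots+x_k))$, under which the response is independent of each single feature. The error of a truncated Taylor series would give only the exponent 2. To reach 4, we use a complex polynomial that stays extremely close to the unit circle while following $e^{i\pi x}$ much less accurately. Multiplying many independent copies suppresses the effect of the phase error.

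### 3.3 The threshold on the degree

**Corollary 1** *Fix $\sigma$. Let $p\ge n^2$, $\log p=n^{o(1)}$ and $q\sim c\log n/\log\log n$, where $c>0$.*

*(a) If $c<1/4$, grow the forest with rule (3), $mtry=\lceil p/3\rceil$ and $K=\lceil\sqrt{\log n}\rceil$. Then $\sup_{\mathscr F(k,q)}\mathscr R(f)\to0$ for every fixed $k$.*

*(b) If $c>1/4$, there is a fixed $k$ such that $\liminf_n\sup_{\mathscr F(k,q)}\mathscr R(f)\ge1/9$ for every sequence of forests grown by one-variable rules, whatever their depth and $mtry$.*

## 4 Discussion

The CART weights cancel the information carried by differences between daughter variances. For polynomials, that information together with the daughter means identifies every strong variable. Alternating weights recover it without giving up the ECP property. In the regime of Corollary 1, no other way of scoring single variables improves the leading constant in the degree that can be handled for all fixed $k$.

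The threshold comes from scoring variables separately. The class $\mathscr F(k,q)$ lies in a union of at most $p^k$ linear spaces of dimension $(q+1)^k$, so least squares over the class remains consistent on both sides of it.

The results have some limits. Theorem 1 concerns the population criterion. The exponent in Theorem 4 approaches 4 as $k$ grows, and we have not determined the best exponent for each fixed $k$. The constants in (3) were chosen for the proof, and we make no claim about performance at practical sample sizes. Finally, constant error variance matters, because these rules also respond to heteroscedasticity.

## Appendix: Proofs

We use three classical facts (Borwein and Erdélyi 1995). Let $P$ be a real polynomial of degree at most $r$ with $|P|\le1$ on $[-1,1]$. Then:

- $|P'|\le r^2$ on $[-1,1]$ (Markov);
- $|P'(x)|\le r/\sqrt{1-x^2}$ on $(-1,1)$ (Bernstein);
- $|P(x)|\le(2|x|)^r$ for $|x|\ge1$ (Chebyshev).

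For a polynomial $P$, define

$$\mathcal CP(u)=\frac1u\int_0^uP-\frac1{1-u}\int_u^1P=\frac{1}{u(1-u)}\int_0^u\Big(P-\int_0^1P\Big).$$

This operator annihilates constants. On a nonconstant polynomial, it lowers the degree by one and reverses the sign of the leading coefficient.

Fix a node $t$ and a variable $X_j$, and rescale its side to $[0,1]$. Let $\phi(x)$ be $f-\mathbb E(f\mid t)$ with the $j$th coordinate set to $x$, regarded as an element of $L^2$ of the remaining coordinates under the uniform law on $t$. Put $F(x)=\|\phi(x)\|^2$.

If $f$ has degree $r\ge1$ in $x_j$, then $F$ has degree exactly $2r$ and a positive leading coefficient. Since $d$ is $\mathcal C$ applied to the conditional mean of $f$, it has degree at most $q-1$. The daughter means differ from the node mean by $(1-u)d$ and $-ud$, so

$$g=\mathcal CF-(1-2u)d^2,\qquad\deg g\le2q-1.\tag{5}$$

### Proof of Theorem 1

**(a)** Suppose a strong variable has $\Gamma\le0$ everywhere. By (2),

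$$h(u)g(u)\ge u(1-u)d(u)^2\ge0.$$

Take $q$ alternation points and reflect them about $1/2$. This gives $u_1<\dots<u_{2q}$ with $(-1)^ih(u_i)>0$. By continuity, $h$ has at least $2q-1\ge q$ zeros, and $d$ vanishes at each. Hence $d\equiv0$ and $g=\mathcal CF$.

The coefficient of $u^{2q-1}$ in $g$ is therefore nonpositive. By Lagrange interpolation, it equals

$$\sum_{i=1}^{2q}\frac{g(u_i)}{\prod_{l\ne i}(u_i-u_l)}.$$

The $i$th denominator has sign $(-1)^i$, and $(-1)^ig(u_i)\ge0$. All terms are nonnegative, so all vanish. Thus $g\equiv0$ and $F$ is constant, which is impossible for a strong variable.

**(b)** Let $r=\operatorname{alt}(w)\le q-1$. We first find a variance profile that the rule misses.

For $u\in I\cap(0,1/2)$, let $c(u)$ be the length of the longest sequence as in Definition 2 within $(0,u]$. The function $c$ is nondecreasing. It is odd where $h<0$ and even where $h>0$, since otherwise $u$ would extend the sequence. Put $z_i=\inf\{u:c(u)\ge i\}$ and

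$$g_*(u)=(1-2u)\prod_{i=1}^r(z_i-u)(1-z_i-u).$$

At a point of $I\cap(0,1/2)$ other than the $z_i$, the sign of $g_*$ is $(-1)^{c(u)}$. By antisymmetry, $hg_*\ge0$ on $I$.

The polynomial $v=(u(1-u)g_*)'$ has degree $2r+2$ and a positive leading coefficient, and $\mathcal Cv=g_*$. By (1) and (5), it suffices to construct $f$ such that, for some $b>0$ and every strong variable,

$$\mathbb E(f\mid X_j)=0,\qquad\mathbb E(f^2\mid X_j)=b\,v(X_j)+\text{constant}.\tag{6}$$

Rescaling then ensures $|f|\le1$.

Choose a constant $m$ with $v+m\ge1$ on $\mathbb R$, and let $\ell(x)=\sqrt3(2x-1)$. Since $\deg v\ge2$, the polynomial

$$G=v+m-\frac{2m}{b}(\ell^2-1)$$

is positive on $\mathbb R$ for a large integer $b$. Hence $G=A_1^2+A_2^2$ for nonzero real polynomials of degree at most $q$. Put $m_s=\int_0^1A_s^2$. Then $m_1+m_2=\int_0^1G=m$.

Index the variables by the integers modulo $k=2^{2b+5}$. Let $o_{s,l}$, for $s\in\{1,2\}$ and $1\le l\le b+2$, enumerate $2^1,\dots,2^{2b+4}$. Define

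$$T_{s,i}=\sqrt{m_s}\,\ell(x_{i+o_{s,1}})\,\ell(x_{i+o_{s,2}})\prod_{l=3}^{b+2}\frac{A_s(x_{i+o_{s,l}})}{\sqrt{m_s}},\qquad f=\sum_{s,i}T_{s,i}.$$

Each term has two factors $\ell$, and $\ell$ has mean zero. So $\mathbb E(f\mid X_j)=0$.

The nonzero differences of the offsets are distinct modulo $k$, so two different terms share at most one variable. Each of the two terms therefore has an $\ell$-variable absent from the other. At least one of these two variables is not $X_j$. Integrating it out shows that the product of the terms has conditional mean zero given $X_j$.

Finally, $X_j$ occupies each position $(s,l)$ exactly once. Up to additive constants,

$$\mathbb E(f^2\mid X_j)=\sum_{s=1}^2(2m_s\ell^2+bA_s^2)=2m\ell^2+bG=bv.$$

This proves (6). □

### Proof of Theorem 2

Order the responses by the noisy variable and subtract their population mean. This gives i.i.d. variables $Z_i$ with variance $\Delta$, all moments finite, and $\operatorname{Var}(Z_i^2)>0$. Put $S_m=\sum_{i\le m}Z_i$ and $T_m=\sum_{i\le m}(Z_i^2-\Delta)$. At $\hat u=m/N$,

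$$\hat\Delta(t_L)-\Delta=T_m/m-S_m^2/m^2.$$

Doob's inequality on dyadic blocks gives $\max_{m\le N}S_m^2/m=O_p(\log N)$, and likewise from the right edge. Hence the first term of $\sqrt N\hat\Gamma$ in (2) is $o_p(1)$ uniformly in $m$. Kolmogorov's inequality gives

$$\max_{m\le N/2}\sqrt N\,|\hat\Delta(t_R)-\Delta|=O_p(1),\qquad\max_{\delta\le\hat u\le1-\delta}\sqrt N\,|\hat\Gamma|=O_p(1).\tag{7}$$

**(a)** The ECP property for $w(u)=u$ is Theorem 11.1 of Breiman et al. (1984). Suppose instead that $h(u_0)\ne0$. At $m=\lfloor Nu_0\rfloor$, the variable $\sqrt N\hat\Gamma$ has a nondegenerate centered normal limit. It therefore exceeds some $\eta>0$ with limiting probability at least $1/3$.

We may assume $\gamma\le1$, so that $|h(u)|\le Cu^\gamma$. For $m\le N\delta$,

$$\sqrt N\,|h(\hat u)\hat g|\le CN^{1/2-\gamma}m^{\gamma-1}\left(|T_m|+S_m^2/m\right)+C\delta^\gamma\sqrt N\,|\hat\Delta(t_R)-\Delta|.$$

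By Doob's inequality on dyadic blocks, the maximum of the term involving $T_m$ has $L^2$ norm at most $C\delta^{\gamma-1/2}$. The term involving $S_m$ is uniformly $o_p(1)$, and (7) controls the last term. The right edge is symmetric.

For small $\delta$, the probability that some split within $\delta$ of an edge has $\sqrt N\hat\Gamma\ge\eta$ thus has upper limit at most $1/6$. The ECP property fails.

**(b)** For fixed $m$ and large $N$, we have $\sqrt N\,h(m/N)\ge c\sqrt m/2$. Also

$$-\hat g\ge-T_m/m+o_p(1).$$

By the law of the iterated logarithm, $\sup_m(-T_m/\sqrt m)=\infty$ almost surely. Taking the maximum over a large fixed range of $m$ shows that $\sqrt N\max\hat\Gamma\to\infty$ in probability. Comparison with (7) proves the claim. □

### Proof of Theorem 3

In this proof, constants depend only on $k$ and $\sigma$. For a node and a variable, write

$$V(t)=\operatorname{Var}(f(\mathbf X)\mid\mathbf X\in t),\qquad S=\sup_{[0,1]}d^2+\sup_{[0,1]}|g|.$$

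Note that $|d|\le2$ and $|g|\le1$.

**Step 1: some variable has a visible signal.** Suppose $V=V(t)>0$. We show that some strong variable has side length $b$ and signal $S$ satisfying

$$b\ge\frac{\sqrt{V/k}}{q^2},\qquad S\ge\frac{V}{5q^2(16kq^2)^q}.\tag{8}$$

By the Efron–Stein inequality, some strong variable satisfies

$$\frac Vk\le\frac12\int_0^1\!\!\int_0^1\|\phi(x)-\phi(y)\|^2\,dx\,dy\le\frac1{12}\sup_{[0,1]}\|\phi'\|^2.\tag{9}$$

Markov's inequality on the original cube gives $\|\phi'\|\le2q^2b$. This proves the first bound.

Put $R=q\sqrt k$, and suppose $|F-V|\le V(4R)^{-2q}$ on $[0,1]$. Chebyshev's bound gives $\|\phi(x)\|^2=F(x)\le2V$ for $|x-1/2|\le R$. Apply Bernstein's inequality on this longer interval to the inner product of $\phi$ with an arbitrary unit vector. For $x\in[0,1]$, it gives

$$\|\phi'(x)\|^2\le\frac{2Vq^2}{R^2-1/4}\le\frac{8V}{3k}.$$

This contradicts (9). Hence $\sup_{[0,1]}|F-V|>V(16kq^2)^{-q}$.

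On the other hand, $F-V=(u(1-u)\mathcal CF)'$, and $|\mathcal CF|\le S$ by (5). Markov's inequality gives $|F-V|\le2(2q+1)^2S/4\le5q^2S$. This proves (8).

**Step 2: the weight converts signal into gain.** Let $\tau$ be the maximum of $\Gamma$ over the grid

$$\{1/4+i/(8Q):1\le i\le4Q-1\}.$$

We claim that

$$\tau\ge2^{-21q}S.\tag{10}$$

Suppose a polynomial of degree at most $2q$ is bounded in absolute value by one at $2q+1$ points of $[0,1]$ with spacing $1/(4Q)$. Lagrange interpolation bounds it on $[0,1]$ by

$$\frac{(8Q)^{2q}}{(2q)!}\le(8e)^{2q}\le2^{9q}.$$

The grid contains $2q+1$ zeros of $h$ with this spacing. At them, (2) gives $d^2\le6\tau$. In particular $\tau\ge0$, and $\sup d^2\le6\cdot2^{18q}\tau$.

The grid also contains points $u_0,\dots,u_{2q}$ with the same spacing and $h(u_i)=(-1)^{i+1}/(16Q)$. By (2), $y_i=(-1)^ig(u_i)\le16Q\tau$. Since $\deg g<2q$, we have $\sum_i\binom{2q}{i}y_i=0$. Therefore $|y_i|\le4^q\cdot16Q\tau\le2^{7q}\tau$, and $\sup|g|\le2^{16q}\tau$. Adding the two bounds proves (10).

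For the variable of Step 1, it follows that

$$\tau\ge\lambda V,\qquad\lambda=\frac{2^{-21q}}{5q^2(16kq^2)^q}\ge(Cq)^{-2q}.\tag{11}$$

**Step 3: uniform concentration.** Let $\mathbb P_n$ be the bootstrap empirical measure and $\rho=K\log^2(np)/n$. We show that, with probability at least $1-2/n$,

$$\left|\mathbb P_n(Y^r\mathbf 1_A)-\mathbb E(Y^r\mathbf 1_A)\right|\le C\left(\sqrt{\rho|A|}+\rho\right),\qquad r=0,1,2,\tag{12}$$

for every box $A$ that restricts at most $K$ coordinates.

A bootstrap count $M_i$ is at least $L$ with probability at most $1/L!$. So all counts are at most $L=\lceil8\log n\rceil$ with probability at least $1-1/n$. Condition on such counts.

For $\psi(y)\in\{1,y_+,y_-,y^2\}$ and integers $s\ge2$,

$$\sum_i\mathbb E\big[M_i\psi(Y_i)\mathbf 1_A(\mathbf X_i)\big]^s\le s!\,C^snL^{s-1}|A|.$$

Bernstein's probability inequality (Boucheron et al. 2013, Theorem 2.10) bounds the deviation of $\mathbb P_n(\psi(Y)\mathbf 1_A)$ by $C(\sqrt{L|A|x/n}+Lx/n)$, except with probability $2e^{-x}$.

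There are at most $(np)^{CK}$ boxes of the stated kind with endpoints in $n^{-2}\mathbb Z$. Take $x$ to be a large multiple of $K\log(np)$ and apply a union bound. Any other box lies between two grid boxes, the inner one possibly empty, whose volumes differ by at most $2K/n^2\le2/n$. Since $\psi\ge0$ and $\mathbb E(\psi(Y)\mid\mathbf X)\le C$, the bound extends to all the boxes. This proves (12).

**Step 4: sample gains.** Assume (12), and put

$$\mu=\frac{\alpha}{2^K\log n},\qquad\xi=\sqrt{\rho/\mu}.$$

By (4) and (11), we may assume $\xi\le c\lambda\alpha$, where $c$ is as small a constant as we wish.

Consider a node of depth less than $K$ with $|t|\ge\mu$. If $A$ is $t$ or a possible daughter, and $|A|=u|t|$, then

$$\left|\frac{\mathbb P_n(Y^r\mathbf 1_A)}{|t|}-u\,\mathbb E(Y^r\mid A)\right|\le C(\xi\sqrt u+\xi^2).$$

Consequently $|\hat u-u|\le C(\xi\sqrt u+\xi^2)$. If $u\ge C_1\xi^2$ for a large constant $C_1$, then $u/2\le\hat u\le2u$, and the sample mean and variance of $A$ have errors at most $C\xi/\sqrt u$.

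For a central split, meaning $\hat u\in[1/4,3/4]$, we obtain $u\in[1/5,4/5]$ and

$$\hat\Gamma=\hat u(1-\hat u)d(u)^2-h(\hat u)g(u)+O(\xi).\tag{13}$$

Every other permitted split satisfies

$$\hat\Gamma\le\sqrt a\,S+C\xi.\tag{14}$$

To verify (14), assume by symmetry that $\hat u\le a$. If $u\ge C_1\xi^2$, then

$$\hat\Gamma\le\sqrt{\hat u}\,(\hat d^2+|\hat g|)\le\sqrt{\hat u}\,(S+C\xi/\sqrt u)\le\sqrt a\,S+C\xi.$$

If $u<C_1\xi^2$, then $\hat u\le C\xi^2$ and $|\Delta(t)-\Delta(t_R)|\le Cu$. Dropping the nonnegative contribution of the left daughter gives

$$\hat\Gamma\le\hat\Delta(t)-(1-\sqrt{\hat u})\hat\Delta(t_R)\le C\xi.$$

Call a node *active* if $|t|\ge\mu$ and $V(t)>\alpha$. In an active node of depth less than $K$, every variable has a permitted split, namely $u=1/2$. Let $X_j$ be the variable of Step 1, so that $\tau\ge\lambda\alpha$.

Its best grid point is at least $1/(8Q)$ from the ends of $[1/4,3/4]$, so it gives a central split. Since $h$ is 1-Lipschitz on this interval, (13) shows that the split has sample gain at least $\tau-C\xi$. By (10) and (14), edge splits on $X_j$ have gain at most $\tau/2+C\xi$. By (13) and (14), splits on noisy variables have gain at most $C\xi$.

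Thus, if $X_j$ is the only strong candidate, the node is split on $X_j$ with $u\in[1/5,4/5]$. Call this choice of candidates a *success*. Since $p\ge12k$, its conditional probability is at least $\frac13\cdot2^{-(k-1)}\ge3^{-k}$.

**Step 5: the path of a test point.** Condition on data and bootstrap counts satisfying (12). Let $t_0,\dots,t_K$ be the nodes containing $\mathbf X$, with a terminal node repeated if necessary.

By (8), each success multiplies the length of a strong side, which is at least $\sqrt{\alpha/k}/q^2$, by a factor of at most $4/5$. A path can therefore contain at most $C\log(2q/\alpha)$ successes. By (4), comparison with a binomial variable and the Chernoff bound,

$$\mathbb P\{t_0,\dots,t_{K-1}\text{ are all active}\}\le\exp(-3^{-k}K/8)\le\alpha.$$

The terminal nodes of volume less than $\mu$ have total volume at most $2^K\mu=\alpha/\log n$.

Given the tree, $V(t_i)$ is a supermartingale bounded by one, by the law of total variance. Stopping at the first inactive node, or at time $K$, gives $\mathbb EV(t_K)\le3\alpha$.

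On terminal nodes of volume at least $\mu$, (12) shows that the sample mean is within $C\xi$ of the population mean. Elsewhere the squared prediction error is at most $H=(1+\max_i|Y_i|)^2$, and unconditionally $\mathbb EH^2\le C\log^2n$. The small nodes thus contribute at most $C\alpha$ to the risk. The failure of (12) contributes at most $C\log n/\sqrt n\le C\alpha$.

Each tree therefore has risk at most $C\alpha$. Jensen's inequality gives the same bound for the forest. □

### Proof of Theorem 4

The construction starts from the spectral factorization of $1+z^{2\nu}$, familiar from the filters of Butterworth (1930). We select the roots so that the phase of the factor nearly cancels.

**Lemma 1** *Fix an integer $r\ge2$. For all large $m$ there is a complex polynomial $B$ of degree at most $(r+1)m$ such that, on $[-1,1]$,*

$$\big||B(x)|^2-1\big|\le4m^{-2(r-1)m},\qquad|B(x)-e^{i\pi x}|\le m^{-m/(2r)}.$$

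*Proof* Put $R=m^{1-1/r}$, $\nu=rm$ and $\beta=m^{-2m/(3r)}$. Let $T$ be the Taylor polynomial of $e^{i\pi z}$ of degree $m$. For $|z|\le4R$,

$$|T(z)e^{-i\pi z}-1|\le e^{8\pi R}(4\pi eR/m)^m=e^{O(m)}m^{-m/r}=o(\beta).$$

Thus $H(z)=1/(T(z)T(-z))$ is analytic on this disc, with $|H-1|\le\beta$ and $H(0)=1$. For real $x$ in the disc, $H(x)=|T(x)|^{-2}$. The Taylor coefficients $H_l$ are therefore real, and $|H_l|\le\beta(4R)^{-l}$ for $l\ge1$. Define

$$P(z)=1+\sum_{l=1}^{2\nu-1}H_lR^lz^l+z^{2\nu}.$$

For $|z|\le2$, we have $|P(z)-(1+z^{2\nu})|<\beta$.

The discs of radius $\beta$ about the roots $\zeta$ of $1+z^{2\nu}$ are disjoint. On their boundaries $|1+z^{2\nu}|\ge\nu\beta$, because $\nu\beta\to0$. By Rouché's theorem, each disc contains exactly one root $z_\zeta$ of $P$. These are all the roots of $P$, and $z_{\bar\zeta}=\overline{z_\zeta}$.

Each $\zeta^m$ is a root of $1+z^{2r}$ and so is not real. Hence $\mathcal Z=\{\zeta:\operatorname{Im}\zeta^m>0\}$ contains exactly one root from each conjugate pair. Set

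$$A(z)=\prod_{\zeta\in\mathcal Z}(1-z/z_\zeta),\qquad B(x)=T(x)A(x/R).$$

The degree of $B$ is $m+\nu$. Since $P(0)=1$, we have $|A(z)|^2=P(z)$ for real $z$. On $[-1,1]$ it follows that $|B(x)|^2=P(x/R)/H(x)$, while

$$|P(x/R)-H(x)|\le2R^{-2\nu}=2m^{-2(r-1)m}.$$

This proves the first bound.

For the second, group the roots by their $m$th power:

$$\prod_{\zeta\in\mathcal Z}(1-z/\zeta)=\prod_{\omega^{2r}=-1,\ \operatorname{Im}\omega>0}(1-z^m/\omega).$$

For $|z|\le1/R$, this is $1+O(R^{-m})$. Replacing $\zeta$ by $z_\zeta$ multiplies each factor on the left by $1+O(\beta)$. Since $R^{-m}\le\beta$, we get $A(x/R)=1+O(m\beta)$. Therefore $|B(x)-e^{i\pi x}|=O(m\beta)=o(m^{-m/(2r)})$. □

**Step 1: the regression function.** Choose $r\ge2$ with $8/(r+1)<\delta$. Put

$$k=4r^2,\qquad m=\lfloor q/(r+1)\rfloor,\qquad\eta=m^{-2(r-1)m}.$$

Then $\eta^2=q^{-(4-8/(r+1)+o(1))q}$, so $\eta^2\le q^{-(4-\delta)q}$ for large $q$. Define

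$$f(\mathbf x)=\tfrac12\operatorname{Re}\prod_{j=1}^kB(2x_j-1).$$

As $q\to\infty$, this converges uniformly to $\frac12\cos(2\pi\sum_{j\le k}x_j)$, which has variance $1/8$. So for large $q$, we have $f\in\mathscr F(k,q)$ and $\operatorname{Var}f\ge1/9$.

**Step 2: each variable is nearly independent of the response.** We show that, for $j\le k$, the law of $(X_j,Y)$ is within Hellinger distance $C\eta$ of a product law with uniform first marginal. Here Hellinger distance is the $L^2$ distance between square roots of densities.

Let $U_j=B(2X_j-1)/|B(2X_j-1)|$ and $f_0=\frac12\operatorname{Re}\prod_jU_j$. By Lemma 1, $|f-f_0|\le C\eta$. Because the errors are Gaussian, replacing $f$ by $f_0$ moves the law of $(\mathbf X,Y)$ by at most $C\eta$ in Hellinger distance. It remains to treat $f_0$.

Put $c_l=\mathbb EU_j^l$. The variable $e^{i\pi(2X_j-1)}$ is uniform on the unit circle and lies within $2m^{-m/(2r)}$ of $U_j$. Since $(k-1)/(2r)\ge2(r-1)$, for $l\ne0$ we have

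$$|c_l|^{k-1}\le\big(2|l|\,m^{-m/(2r)}\big)^{k-1}\le(2|l|)^{k-1}\eta.\tag{15}$$

Let $\varphi(y,\theta)$ be the $N(\frac12\cos\theta,\sigma^2)$ density, with Fourier expansion $\sum_lG_l(y)e^{il\theta}$. Then $G_0$ is a positive probability density. Under $f_0$, the conditional density of $Y$ given $X_j$ is

$$G_0(y)+\sum_{l\ne0}G_l(y)\,U_j^l\,c_l^{k-1}.\tag{16}$$

Integrating by parts $k+1$ times in $\theta$ and applying Cauchy–Schwarz gives

$$\int\frac{|G_l|^2}{G_0}\,dy\le\frac{|l|^{-2(k+1)}}{2\pi}\int\!\!\int_0^{2\pi}\frac{(\partial_\theta^{k+1}\varphi)^2}{\varphi}\,d\theta\,dy\le C|l|^{-2(k+1)}.$$

The double integral is finite because $\partial_\theta^{k+1}\varphi/\varphi$ is a polynomial in $y$ with bounded coefficients.

The Hellinger distance of a density $G$ from $G_0$ is at most $\|(G-G_0)/\sqrt{G_0}\|_2$. By (15), the distance of (16) from $G_0$ is at most $C\eta\sum_{l\ne0}l^{-2}$, uniformly in $X_j$. This proves the claim. For $n$ independent copies, the total variation distance from the corresponding product law is at most $C\sqrt n\,\eta$.

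**Step 3: paths avoid the strong variables.** Attach the candidate sets, seeds and tie-breaking priorities to the positions of an infinite binary tree. Using the same data and randomness, grow the following trees:

- the actual tree $\mathcal T$;
- the tree $\mathcal T_0$, in which all strong variables are forced to decline;
- for each $j\le k$, the tree $\mathcal T_j$, in which all strong variables except $X_j$ are forced to decline.

Let $E_j$ be the event that the path of the test point in $\mathcal T_j$ contains a split on $X_j$.

Suppose the paths in all these trees agree up to some node. If a strong variable $X_j$ wins there in $\mathcal T$, it also wins in $\mathcal T_j$, and $E_j$ occurs. Otherwise all the trees make the same split, or all stop. By induction, $\mathcal T$ and $\mathcal T_0$ make the same prediction outside $E=\bigcup_jE_j$.

The event $E_j$ is determined by $(X_{ij},Y_i)_{i\le n}$ together with quantities independent of these pairs: the noisy columns, the test point and the randomness of the tree. Replace the law of the pairs by the product law of Step 2. Then $X_j$ and the $p-k$ noisy variables play exchangeable roles in $\mathcal T_j$. A path uses at most $K$ of them, so $E_j$ has probability at most $K/(p-k+1)$. Under the true law, therefore,

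$$\mathbb P(E)\le C\left(K/p+\sqrt n\,\eta\right).$$

**Step 4: the risk.** The prediction of $\mathcal T_0$ uses only the noisy coordinates of the test point, so it is independent of $f(\mathbf X)$. All predictions are bounded in absolute value by $\max_i|Y_i|$. The covariance of the prediction of $\mathcal T$ with $f(\mathbf X)$ is thus at most

$$4\,\mathbb E\left[\max_i|Y_i|\,\mathbf 1_E\right]\le C\sqrt{\mathbb P(E)\log n}.$$

By linearity, the same bound holds for the forest. The theorem follows from

$$\mathscr R(f)\ge\operatorname{Var}f(\mathbf X)-2\operatorname{Cov}\big(\hat f(\mathbf X),f(\mathbf X)\big).\qquad\square$$

### Proof of Corollary 1

We have $q^q=n^{c+o(1)}$, and $C^q=n^{o(1)}$ for every constant $C$.

For (a), apply Theorem 3 with $\alpha=1/\log n$. The depth condition holds for large $n$, and the required sample size is $n^{4c+o(1)}=o(n)$.

For (b), choose $\delta>0$ with $(4-\delta)c>1$, and apply Theorem 4 with $K=n$. Both terms in the brackets are bounded by a negative power of $n$. □

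## References

Andoni, A., Panigrahy, R., Valiant, G., & Zhang, L. (2014). Learning sparse polynomial functions. *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, 500–510.

Blum, R., Hiabu, M., Mammen, E., & Meyer, J. T. (2024). Pure interaction effects unseen by random forests. arXiv:2406.15500.

Borwein, P., & Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Breiman, L. (2001). Random forests. *Machine Learning*, *45*, 5–32.

Breiman, L., Friedman, J. H., Olshen, R. A., & Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth.

Butterworth, S. (1930). On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer*, *7*, 536–541.

Ćevid, D., Michel, L., Näf, J., Bühlmann, P., & Meinshausen, N. (2022). Distributional random forests: Heterogeneity adjustment and multivariate distributional regression. *Journal of Machine Learning Research*, *23*(333), 1–79.

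Chi, C.-M., Vossler, P., Fan, Y., & Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, *50*, 3415–3438.

Ishwaran, H. (2015). The effect of splitting on random forests. *Machine Learning*, *99*, 75–118.

Klusowski, J. M., & Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association*, *119*, 525–537.

Mazumder, R., & Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. *Advances in Neural Information Processing Systems*, *36*.

Sanger, T. D., Sutton, R. S., & Matheus, C. J. (1992). Iterative construction of sparse polynomial approximations. *Advances in Neural Information Processing Systems*, *4*, 1064–1071.

Scornet, E., Biau, G., & Vert, J.-P. (2015). Consistency of random forests. *Annals of Statistics*, *43*, 1716–1741.

Tan, Y. S., Klusowski, J. M., & Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
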